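\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\bD}{\mathbf D}
\newcommand{\K}{\mathsf K}
\newcommand{\eps}{\varepsilon}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Halve}{\mathsf{Halve}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Private Query Release and Learning with $(\log|\cH|)^{2/3+o(1)}$ Samples\\ and No Public Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

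\begin{abstract}
Let $\cH$ be a finite class of counting queries of bounded VC-dimension. Given a few public samples, all queries in $\cH$ can be answered privately from a number of samples that does not depend on $|\cH|$. Given only private samples, the best general bound in terms of $|\cH|$ has been $O(\log|\cH|)$ since 2008, and the same holds for private PAC learning.

We show that under approximate differential privacy this bound is never tight. For every $\gamma>0$, every finite class of VC-dimension $d$ and dual VC-dimension $p$ admits private query release, and private proper agnostic learning, with $\mathrm{poly}_\gamma(d,p)\cdot(\log|\cH|)^{2/3+\gamma}$ samples and no public data. The proof rests on a structure theorem: every sample contains many small disjoint groups of records from which one can decode tuples of near-optimal hypotheses that are close to one another in information distance. This lets us run the exponential mechanism with a score that is polynomially less sensitive than the empirical error.
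\end{abstract}

\section{Introduction}

In private query release we are given a class $\cH$ of queries $h:\cX\to\{0,1\}$ and samples from an unknown distribution $\bD$ over $\cX$. The task is to estimate the mean of every query to within $\alpha$, subject to $(\eps,\delta)$-differential privacy. Without privacy, the number of samples needed is governed by the VC-dimension $d$ of $\cH$. With privacy it is not: even for thresholds, it grows with the size of the class \cite{BNSV15,ALMM19}.

Bassily, Cheu, Moran, Nikolov, Ullman and Wu \cite{BCMNUW20} showed that a little public data removes this dependence. About $d/\alpha$ public samples and $\sqrt p\,d^{3/2}/\alpha^2$ private samples suffice, where $p$ is the dual VC-dimension, and a polynomial dependence on $p$ is unavoidable. The public samples serve one purpose, which is to replace $\cH$ by a small cover. This raises the question of what they are worth: how many private samples does it take to do without them?

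For general finite classes the known answers are at least linear in $\log|\cH|$, the number of bits needed to name a query. At constant accuracy, the mechanism of Blum, Ligett and Roth \cite{BLR08} uses $O(d\log|\cX|)$ samples, and Private Multiplicative Weights (PMW) \cite{HR10} uses $\tilde O(\sqrt{\log|\cX|}\log|\cH|)$. (Once duplicate points are removed, $\log|\cX|$ and $\log|\cH|$ agree up to factors of $O(d)$ and $O(p)$.) Private learning is in the same position. The Occam bound $O(\log|\cH|)$ of \cite{KLNRS08} has been improved for particular families, and for classes of small Littlestone dimension, but to our knowledge not for all classes of VC-dimension two. Nissim, Stemmer and Tsfadia \cite{NST26} asked whether the gap between $\log|\cH|$ and the VC-dimension can be unavoidable, as it is for online learning and for pure differential privacy \cite{FX15}.

\subsection{Our results}
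Write $\Lambda=d+p+1/\alpha+\log(1/\beta\delta)$, where $\beta$ is the failure probability. Let $\gamma>0$ be arbitrary, and let $C_\gamma$ denote a constant that depends only on $\gamma$.

\begin{enumerate}[leftmargin=*]
\item \textbf{Query release without public data:} Every finite class can be privately released, in the form of a synthetic distribution, from
\[
\Lambda^{C_\gamma}\,(\log|\cH|)^{2/3+\gamma}/\eps
\]
private samples (Theorem~\ref{thm:release}). Since $p<2^{d+1}$ \cite{Assouad83}, this is $(\log|\cH|)^{2/3+o(1)}$ for all classes of bounded VC-dimension, when the other parameters are fixed.

\item \textbf{Private learning below the Occam bound:} The same number of samples suffices for proper agnostic learning (Corollary~\ref{cor:learn}). In particular, no family of classes with $d=o(\log\log|\cH|)$, or more generally with $d,p\le(\log|\cH|)^{o(1)}$, requires $\Omega(\log|\cH|)$ samples.

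\item \textbf{Public data from a different distribution:} Suppose that $\cH$ is possibly infinite, and that $\bD$ has density at most $e^{\Delta}$ with respect to the distribution of the public data. Given enough public samples, the private sample complexity is at most $\Lambda^{C_\gamma}\Delta^{2/3+\gamma}/\eps$ (Corollary~\ref{cor:shift}). The mechanisms above give bounds that are at least linear in $\Delta$.
\end{enumerate}

These results do not determine the optimal dependence on $|\cH|$. The best lower bound known for learning at bounded VC-dimension is $\Omega(\log\log\log|\cH|)$ \cite{ST26}, and we do not claim that the exponent $2/3$ is tight. They also leave the question of \cite{NST26} open when $d$ is small but $p$ is polynomial in $\log|\cH|$. Our algorithms are information-theoretic, and we make no claim about running time.

\subsection{Techniques}

\paragraph{Private maximization:} The core problem is to find $h\in\cH$ with nearly maximal empirical mean. Let $L=\log|\cH|$, and ignore factors of $n^{o(1)}$. The exponential mechanism needs $n\approx L$ records, because one record moves its score by a $1/n$ fraction of the range. We instead extract about $n$ disjoint small groups of records, and decode from each group a vertex of a public graph of degree $2^\Gamma$, where $\Gamma\approx L/\sqrt n$. One record affects one group, and it moves the vertex of that group by at most two edges. The sum of the graph distances to these vertices is therefore a score of constant sensitivity. With this score the exponential mechanism gets within $L/n$ edges of one of the vertices. This leaves $2^{\Gamma L/n}$ candidates, which is at most $2^{L/2}$ once $n\gtrsim L^{2/3}$. We then repeat on the smaller class.

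\paragraph{The structure theorem:} The vertices are tuples of hypotheses, and two tuples are adjacent when each has a short description given the other. To find a suitable group we zoom in on $\cH$ twice, each time by a factor of $\sqrt n$. The first zoom finds a neighborhood that contains only $2^{L/\sqrt n}$ members of a public sparse subclass. The second finds a tuple that contains all but $L/\sqrt n$ bits of the information in each member near it. The dual VC-dimension is what keeps this tuple short. The main difficulty is that the neighborhoods must be recognizable from very few records. We achieve this by zooming in stages, and recentering at each stage on a hypothesis that a few tests can isolate.

\paragraph{From maximization to release:} Calling the maximization algorithm in each round of PMW would cost an extra factor of $\sqrt L$. We avoid this by decomposing the queries into scales. A violated query at scale $s$ is selected from a class of size $2^{O(ds)}$, and it lowers the potential by about $s$. That scale therefore costs $\sqrt{L/s}\cdot s^{2/3}\le L^{2/3}$ samples.

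\subsection{Other related work}
Private learning with public data was introduced in \cite{BNS13}, and covers built from public samples were studied in \cite{ABM19}. Without public data, learning and release are possible with a number of samples polynomial in the Littlestone dimension and its dual \cite{GGKM21}. For learning, Moran and Yan \cite{MY26} obtained a bound nearly linear in the Littlestone dimension, which Stemmer and Tsfadia \cite{ST26} showed to be tight at VC-dimension two. The Littlestone dimension can be as large as $\lfloor\log|\cH|\rfloor$, so these bounds do not imply ours. Classes of VC-dimension one can be learned with an iterated-logarithmic number of samples \cite{Yan25}. Yu, Deng and Liu \cite{YDL26} characterize the private sample complexity by an expansion property of realizable samples.

Several of our ingredients have antecedents. Looking for a plateau in a nested family of hypothesis sets is used in \cite{GGKM21}, and voting among disjoint subsamples goes back to \cite{NRS07}. Our graph is defined by the information distance of \cite{BGLVZ98}, and the structure theorem can be read as extracting approximate common information in the sense of \cite{GK73}. Lemma~\ref{lem:isolate} is a robust form of the standard halving construction of a teaching set, and Lemma~\ref{lem:describe} is a boosting-style compression argument (cf.\ \cite{Freund95}). Charging a record only until it is removed follows the analysis of private set cover in \cite{GLMRT10}. Chaining was used for private query release in \cite{BBNS19}.

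\section{Preliminaries}

We identify a hypothesis $h:\cX\to\{0,1\}$ with a subset of $\cX$. A \emph{sample} $S$ is a finite indexed collection of \emph{records}, each of which is a point of $\cX$. We write $S(h)$ for the fraction of the records that lie in $h$, and $\bD(h)$ for the probability of $h$ under $\bD$. Logarithms are in base two.

\subsection{Tools from learning theory}
Throughout, $d\ge1$ and $p\ge1$ are upper bounds on the VC-dimension and the dual VC-dimension of $\cH$. By Sauer's lemma, $\cH$ has at most $(m+1)^d$ patterns on any $m$ points, and $\cX$ has at most $(m+1)^p$ patterns on any $m$ hypotheses. When $|\cH|\le 2^L$ we identify points that $\cH$ does not distinguish, so that $|\cX|\le 2^{p(L+1)}$. The class $\{h\sd h':h,h'\in\cH\}$ has VC-dimension $O(d)$ and dual VC-dimension $O(p)$. A \emph{cell} of a sample $T$ is a maximal set of hypotheses that agree on $T$.

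A sample $T$ is a \emph{$\xi$-approximation} of $S$ if $|T(E)-S(E)|\le\xi$ for all sets $E$ of the form $h$ or $h\sd h'$. Hoeffding's inequality and a union bound give the following.

\begin{fact}\label{fact:approx}
If $T$ consists of $b$ uniformly random records of $S$, drawn with or without replacement, then $T$ is a $\xi$-approximation of $S$ except with probability $4(|S|+1)^{2d}e^{-2b\xi^2}$.
\end{fact}

We also use the uniform convergence theorem, by which $O((d+\log(1/\beta))/\xi^2)$ draws from a distribution, or from a sample of any size without replacement, give a $\xi$-approximation with probability $1-\beta$.

\begin{fact}[\cite{Haussler95}]\label{fact:packing}
For every distribution $\nu$ and every $s\ge1$ there is $\cH'\subseteq\cH$ with $\log|\cH'|=O(ds)$ such that every $h\in\cH$ has some $h'\in\cH'$ with $\nu(h\sd h')\le e^{-s}$.
\end{fact}

\subsection{Tools from algorithmic information theory}
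Let $\K(y\mid w)$ denote prefix Kolmogorov complexity. We use it only to define finite tables that do not depend on the data, so its uncomputability plays no role.

\begin{fact}[see \cite{LV08}]\label{fact:K}
For every $w$, at most $2^\Gamma$ strings $y$ satisfy $\K(y\mid w)\le\Gamma$. Moreover (symmetry of information),
\[
\K(y,z\mid w)=\K(y\mid w)+\K(z\mid y,w)\pm O(\log(2+|y|+|z|)),
\]
where the hidden constant does not depend on $w$.
\end{fact}

\subsection{Tools from differential privacy}
An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially private if $\Pr[\mathcal A(S)\in E]\le e^\eps\Pr[\mathcal A(S')\in E]+\delta$ for all events $E$ and all data sets $S,S'$ that differ by replacing one record. We assume $\alpha,\beta,\delta\in(0,1)$ and $\eps\in(0,1]$. We use the Laplace mechanism, basic composition, and the next two facts.

\begin{fact}[Exponential mechanism \cite{MT07}]\label{fact:em}
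Sample one of $M$ options with probability proportional to $e^{\theta\cdot\mathrm{score}}$. Except with probability $e^{-z}$, its score is within $(\ln M+z)/\theta$ of the maximum. If every score changes by at most $c$, then every probability changes by a factor of at most $e^{2c\theta}$.
\end{fact}

\begin{fact}[Fully adaptive composition \cite{WRRW23}]\label{fact:comp}
Consider a sequence of $(\eps_t,\delta_t)$-differentially private algorithms, where both the algorithms and their parameters may depend on earlier outputs. If $\sum_t\eps_t^2\le V$ and $\sum_t\delta_t\le\delta/2$ always hold, then the sequence is $\big(\sqrt{2V\ln(2/\delta)}+V/2,\ \delta\big)$-differentially private.
\end{fact}

\section{A Structure Theorem for Classes of Finite VC-Dimension}\label{sec:structure}

This section is purely combinatorial. We first fix the parameters and the public objects, and then state the theorem.

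\paragraph{Parameters:} Let $n\ge2$ and $L$ be integers with $|\cH|\le2^L$, let $\Lambda\ge d+p+1/\alpha$, and let $C_0$ be a sufficiently large absolute constant. For $x\geq 2$ write $x^+=2^{10\sqrt{\log n\,\log x}}$, and set
\begin{equation}\label{eq:k}
k_0=C_0\Lambda\log n,\qquad k_1=k_0^+,\qquad k_2=(2k_1)^+,\qquad k=\lceil (k_2^6)^+\rceil .
\end{equation}
For fixed $\Lambda$ we have $k=n^{o(1)}$. In this section and in Section~\ref{sec:halve} we assume that
\begin{equation}\label{eq:range}
n\le L\le n^{3/2}/k^{52}.
\end{equation}
Then $k^{104}\le n$. Since $x\le x^+$ whenever $x^+\le n$, we get $k_0\le k_1\le k_2\le k$. Let $B=\lceil d\log(4n+1)\rceil$, so that a sample of size at most $4n$ has at most $2^B$ cells. By the choice of $C_0$, the number $k_0$ exceeds any fixed multiple of $B$, $p\log n$ and $1/\alpha$ that we will need.

\paragraph{Levels:} Given a function $\lev:\cH\to\{0,\dots,L\}$, let $P_\ell=\{h:\lev(h)\ge\ell\}$. For a sample $T$ and $\sigma\ge 0$, let $W_\sigma(T)$ be the set of hypotheses whose level is within $\sigma$ of the highest level in their own cell of $T$.

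\begin{lem}\label{lem:levels}
There is a function $\lev$ such that $|W_\sigma(T)|\le2^{\sigma+7B}$ for all $\sigma\ge0$ and all samples $T$ of size at most $4n$.
\end{lem}
\begin{proof}
Choose the levels independently, with $\Pr[\lev(h)\ge\ell]=2^{-\ell}$ for $0\le\ell\le L$. Fix a cell $V$ and a level $\ell$, and let $\mu=2^{-\ell}|V|$. By Chernoff bounds, each of the following fails with probability at most $e^{-n^5}$: (i) $V\cap P_\ell\ne\emptyset$ if $\mu\ge n^5$; (ii) $|V\cap P_\ell|\le6\max\{\mu,n^5\}$. There are $2^{O(npL)}\le2^{n^4}$ pairs $(V,\ell)$ over all $T$, so some choice of levels satisfies all these conditions.

Let $\ell^*$ be the highest level in a cell $V$. Then $|V|\le2^{\ell^*+1}n^5$, by (i) if $\ell^*<L$ and trivially otherwise. By (ii), at most $12n^52^\sigma\le 2^{\sigma+6B}$ members of $V$ have level at least $\ell^*-\sigma$. Now sum over the cells of $T$.
\end{proof}

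\paragraph{The graph:} Fix such a function. From now on, all complexities $\K$ are implicitly conditioned on the tables of $\cH$ and $\lev$, and hypotheses are encoded by their indices. Let $\Gamma=k^{14}L/\sqrt n$. Call two tuples $A,A'\in\cH^k$ \emph{adjacent} if $\K(A\mid A')\le\Gamma$ and $\K(A'\mid A)\le\Gamma$. Each tuple is adjacent to at most $2^\Gamma$ tuples, itself included.

\begin{defn}[Probes]
A \emph{region} of a sample $S$ is a nonempty subsample that consists either of all records, or of the records in $g\setminus g'$ for some $g,g'\in\cH$. A \emph{probe} $\cR$ is a list of pairs $(R,w)$, where $R$ is a region and $w\ge1$ is a weight. Define
\[
\|h-g\|_\cR=\max_{(R,w)\in\cR}w\,|R(h)-R(g)|,\qquad \cN(g,\cR)=\{h\in\cH:\|h-g\|_\cR\le1\},
\]
where an empty maximum is zero. We call $\cN(g,\cR)$ a \emph{neighborhood} of $g$. A \emph{$(\kappa,u)$-probe} has at most $\kappa$ pairs, each with $w\le\kappa$ and $|R|/w\ge u$. We write $c\cR$ for $\cR$ with all weights multiplied by $c$.
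\end{defn}

Neighborhoods are unions of cells of $S$. Let $\dist(h,g)$ be the number of records of $S$ on which $h$ and $g$ differ. For a $(\kappa,u)$-probe we have $\|h-g\|_\cR\le\dist(h,g)/u$. Thus $\kappa$ controls how many random records are needed to recognize a neighborhood, and $u$ bounds its width from below.

\begin{thm}[Structure Theorem]\label{thm:structure}
For every sample $S$ with $n/2\le|S|\le4n$ there are a level $\ell$, a tuple $A=(a_1,\dots,a_k)\in P_\ell^k$, and $(k,k^{19})$-probes $\cR_1,\dots,\cR_k$ such that the set $U=P_\ell\cap\bigcup_c\cN(a_c,\cR_c)$ has the following properties.
\begin{enumerate}
\item Every $h\in U$ satisfies $S(h)\ge\max_{g\in\cH}S(g)-\alpha$.
\item If $h\in U$, $h'\in\cH$ and $S(h\sd h')\le k^{-4}$, then $\lev(h')\le\lev(h)+L/(16k)$.
\item Every $A'\in U^k$ with $\K(A')\ge\K(A)$ is adjacent to $A$.
\end{enumerate}
\end{thm}

The proof uses four lemmas. In the first three, $S$ is fixed and $\eta=1/(8B)$.

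\begin{lem}[Isolation]\label{lem:isolate}
Let $f\in\cG\subseteq\cH$, let $\cR$ be a probe, and let $\rho>0$. There are $g\in\cG$ with $\|g-f\|_\cR\le1/8$, and a probe $\cR'$ of at most $B$ pairs, each with $w=1$ and $|R|>\rho/2$, such that
\[
h\in\cG\ \text{ and }\ \|h-g\|_{\cR\cup\cR'}\le\eta\quad\Longrightarrow\quad\dist(h,g)\le\rho .
\]
\end{lem}
\begin{proof}
Start with $g=f$, an empty $\cR'$, and all cells of $S$ alive. Suppose that some $h$ violates the implication. One of $g\setminus h$ and $h\setminus g$ defines a region $R$ with $|R|>\rho/2$, and $\{R(g),R(h)\}=\{0,1\}$. Add $(R,1)$ to $\cR'$. Split the alive cells according to whether their mean on $R$ exceeds $1/2$, and keep alive only a part that contains at most half of them. Replace $g$ by whichever of $g$ and $h$ has its mean on that side of $1/2$, and repeat.

Each step moves $g$ by at most $\eta$ with respect to $\cR$ and to the pairs already in $\cR'$. Hence, during the first $B+1$ steps, the mean of $g$ on each region of $\cR'$ stays within $B\eta=1/8$ of the value $0$ or $1$ chosen for that region, and the cell of $g$ stays alive. After $B+1$ steps no cell would be alive. So the process stops after at most $B$ steps, and $\|g-f\|_\cR\le B\eta$.
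\end{proof}

A \emph{$(\kappa,u)$-system} is a sequence $A$ of hypotheses with a $(\kappa,u)$-probe attached to each entry. Its \emph{range} is the union of the neighborhoods of its entries.

\begin{lem}[Clearing]\label{lem:clear}
Let $A$ be a $(\kappa,u)$-system with range $Y$. Suppose that a set $\cG(A')\subseteq\cH$ is given for every sequence $A'$ that extends $A$, and that this set can only shrink as $A'$ is extended. Suppose also that, for some integer $M\geq 1$, every sequence $e_1,\dots,e_m\in Y$ with $e_j\in\cG(A,e_1,\dots,e_{j-1})$ for all $j$ has $m\le M$.

Then one can append such a sequence to $A$, and choose new probes, to obtain a
\[
\big(16B\max\{\kappa,M\},\ u/(256B^2M)\big)\text{-system } A'
\]
whose range is contained in $Y$ and is disjoint from $\cG(A')$.
\end{lem}
\begin{proof}
Start with $A'=A$, and give each entry $a$ of $A$ the probe $8\cR_a$, where $\cR_a$ is its old probe. As long as there are an entry $a$ of $A$ and some $f\in\cG(A')\cap\cN(a,8\cR_a)$, add a batch of entries as follows.

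Apply Lemma~\ref{lem:isolate} to $f$, the current set $\cG=\cG(A')$, the probe $\cR_a$, and $\rho=\eta u/2$. This gives $g\in\cG$ with $\|g-a\|_{\cR_a}\le1/4$, and a probe $\cR'$. Every entry of the batch receives the probe
\[
\cR^*=(2/\eta)\cR_a\ \cup\ (M/\eta)\cR'.
\]
Append $g_1=g$ to $A'$. Then, as long as the neighborhood of some entry of the batch contains a member of $\cG(A')$, append that member.

We claim that the $j$-th entry $g_j$ of the batch satisfies $\dist(g_j,g)\le\rho$ and $\|g_j-g\|_{\cR'}\le(j-1)\eta/M$, and lies in $Y$. This holds for $j=1$. Suppose that it holds up to $j$. All entries appended so far lie in $Y$, so $j\le M$. Every $h\in\cN(g_i,\cR^*)$ with $i\le j$ then satisfies
\[
\|h-g\|_{\cR_a}\le\eta/2+\rho/u=\eta,\qquad \|h-g\|_{\cR'}\le j\eta/M\le\eta .
\]
The first bound gives $h\in\cN(a,\cR_a)\subseteq Y$. If moreover $h\in\cG(A')\subseteq\cG$, then $\dist(h,g)\le\rho$ by Lemma~\ref{lem:isolate}. This proves the claim, and it shows that the new neighborhoods lie in $Y$.

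Consequently the whole process stops after appending at most $M$ entries. At that point no neighborhood meets $\cG(A')$, because this set only shrinks. The weights in $\cR^*$ are at most $16B\kappa$ or equal to $8BM$. There are at most $\kappa+B$ of them, and the new regions have size at least $\rho/2=u/(32B)$. The stated parameters follow.
\end{proof}

The point of Lemma~\ref{lem:clear} is that its first parameter depends on the maximum of $\kappa$ and $M$, not on their product. Iterating it gives a large gain with probes that remain simple.

\begin{lem}[Plateau]\label{lem:plateau}
Let $\kappa\ge\max\{16,B\}$ satisfy $\kappa^+\le n$, and let $1\le Q\le n$ and $\Delta>0$. Let $Y$ be the neighborhood of a hypothesis $f$ under a $(\kappa,u)$-probe. Suppose that a function $\phi_A:\cH\to\mathbb R$ is given for every sequence $A$ that starts with $f$, and that:
\begin{enumerate}[label=(\alph*)]
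\item $\phi_{(f)}\le\Delta$ on $Y$, and $\phi_{A'}\le\phi_A$ whenever $A'$ extends $A$;
\item if $A$ has length at most $n$, if $\Delta\ge\Delta'\ge\Delta''\ge\Delta/Q$, and if $e_1,\dots,e_m\in Y$ satisfy $\phi_A(e_j)\le\Delta'$ and $\phi_{(A,e_1,\dots,e_{j-1})}(e_j)>\Delta''$ for all $j$, then $m\le\kappa\Delta'/\Delta''$.
\end{enumerate}
Then there is a $(\kappa^+,u/(Q\kappa^+))$-system $A$ that starts with $f$ and has length at most $\kappa^+$, such that its range is contained in $Y$ and $\phi_A\le\Delta/Q$ on its range. Every entry $e$ after the first satisfies $\phi_{(f)}(e)>0$.
\end{lem}
\begin{proof}
Let $s=\lceil\sqrt{\log n/\log\kappa}\,\rceil$, $\lambda=Q^{1/s}$ and $M=\lfloor\kappa\lambda\rfloor$. Starting from the system $(f)$, apply Lemma~\ref{lem:clear} for $i=1,\dots,s$ with $\cG(A')=\{h:\phi_{A'}(h)>\Delta/\lambda^i\}$. Before the $i$-th application we have $\phi_A\le\Delta/\lambda^{i-1}$ on the current range, so (b) supplies the bound $M$.

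Put $\omega=\sqrt{\log n\log\kappa}$. Then $\kappa\le2^\omega$, $\lambda\le2^\omega$ and $\kappa^s\le2^{2\omega}$. The length of the system never exceeds $1+s\kappa\lambda\le2^{4\omega}\le n$. At the end, its first parameter is at most $(16B)^s\kappa\lambda\le2^{6\omega}$, and its second is at least $u/(256B^2\kappa\lambda)^s\ge u/(\kappa^{5s}Q)\ge u/(2^{10\omega}Q)$. Finally, $\kappa^+=2^{10\omega}$.
\end{proof}

The last lemma is where the dual VC-dimension is essential. A \emph{box of order $v$} is a set of the form $\{h\in P_\ell:T_i(h)\in J_i\text{ for all }i\}$, where the $T_i$ are nonempty samples of total size at most $v$ and the $J_i$ are intervals.

\begin{lem}[Short descriptions]\label{lem:describe}
Let $V$ be a box of order $v\le n$ with $|V|\le2^\sigma$, where $\sigma\le n^2$ is an integer. There is $t=O(pv\log^2n)$ such that for every $A$ and all $e_1,\dots,e_m\in V$ with $1\le m\le n^3$,
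\[
\K(e_1,\dots,e_m\mid A)\le t\cdot\max_j\K(e_j\mid A)+m\,(\sigma+O(\log n)).
\]
\end{lem}
\begin{proof}
The intersection of a box with $\{e_1,\dots,e_m\}$ is determined by its level, the patterns of its points on $e_1,\dots,e_m$, and $O(v)$ further bits that specify the sample sizes and the intervals. Hence there are at most $2^{z-1}$ such intersections, for some integer $z=O(pv\log n)$.

Let $E$ be a nonempty subset of $\{e_1,\dots,e_m\}$, and draw $z$ independent uniform members of $E$. With probability at least $1/2$, every box of order $v$ that contains them all contains at least half of $E$. Fix such a draw, and take the first box of order $v$ and size at most $2^\sigma$ that contains it. Such a box exists because $V$ qualifies. Remove its members from $E$ and repeat. Starting from $E=\{e_1,\dots,e_m\}$, we cover all the $e_j$ by $O(\log n)$ boxes of size at most $2^\sigma$, and these boxes can be computed from a list of $t=O(z\log n)$ of the $e_j$. To describe $e_1,\dots,e_m$, give the parameters, a shortest program for each member of this list given $A$, and for each $e_j$ a box and an index within it.
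\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $Q=\sqrt n/k^{12}$, and note that $Q\ge16k$. We apply Lemma~\ref{lem:plateau} three times. The first two applications use
\[
\phi_A(h)=\lev(h)-\max_{a\in A}\lev(a).
\]
This function satisfies (b), because each $e_j$ raises the highest level by more than $\Delta''$, while the total rise is at most $\Delta'$.

\emph{Step 1.} Let $f_0$ maximize $S(h)$. The probe $\{(S,1/\alpha)\}$ is a $(k_0,\alpha|S|)$-probe, and every member of the corresponding neighborhood of $f_0$ has Property~1. All later neighborhoods lie inside this one. Apply Lemma~\ref{lem:plateau} with $\Delta=L$ and with $16k$ in the role of $Q$. Let $f_1$ be an entry of highest level in the resulting system, and let $\cR^{(1)}$ be its probe. This is a $(k_1,u_1)$-probe with $u_1=\alpha|S|/(16kk_1)$, and
\begin{equation}\label{eq:step1}
\lev(h)\le\lev(f_1)+L/(16k)\qquad\text{for all }h\in\cN(f_1,\cR^{(1)}).
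\end{equation}

\emph{Step 2.} Apply the lemma to $f_1$ and $2\cR^{(1)}$, with $\Delta=L/(16k)$ and with $Q/(16k)$ in the role of $Q$. Let $f_2$ be an entry of highest level, let $\ell=\lev(f_2)\ge\lev(f_1)$, and let $\cR^{(2)}$ be its probe. This is a $(k_2,u_2)$-probe with $u_2=\alpha|S|/(2Qk_1k_2)$. All levels in $\cN(f_2,\cR^{(2)})$ are at most $\ell+L/Q$. Hence the set $V_0=P_\ell\cap\cN(f_2,\cR^{(2)})$ is contained in $W_{L/Q}(S)$, and
\[
|V_0|\le2^\sigma,\qquad\text{where }\sigma=\lceil L/Q\rceil+7B .
\]
Every $h\in V_0$ has Property~2. Indeed, $\|h-f_1\|_{\cR^{(1)}}\le1/2$, and $S(h\sd h')\le k^{-4}$ implies $\dist(h,h')\le u_1/2$. So \eqref{eq:step1} applies to $h'$, and $\lev(f_1)\le\lev(h)$.

\emph{Step 3.} Let $Y=\cN(f_2,4\cR^{(2)})$. For each $(R,w)\in\cR^{(2)}$, Fact~\ref{fact:approx} gives a $1/(8k_2)$-approximation $T_R$ of $R$ of size $O(k_2^2B)$. The set
\[
V=\big\{h\in P_\ell:\ |T_R(h)-R(f_2)|\le1/(2w)\text{ for all }(R,w)\in\cR^{(2)}\big\}
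\]
is a box of order $O(k_2^3B)$, and $P_\ell\cap Y\subseteq V\subseteq V_0$. So Lemma~\ref{lem:describe} applies to $V$, with $4t\le k_2^6$.

For $h\in P_\ell$, now let $\phi_A(h)$ be the minimum of $\K(h\mid A_0)$ over all initial segments $A_0$ of $A$. For $h\notin P_\ell$, let $\phi_A(h)=0$. We apply Lemma~\ref{lem:plateau} to $f_2$ and $4\cR^{(2)}$, with $\kappa=k_2^6$, $\Delta=2L+kQ$, and the value of $Q$ fixed above. Condition (a) is clear.

To check (b), we may truncate the sequence and assume that $m\le n^2+1$. All the $e_j$ lie in $P_\ell\cap Y\subseteq V$. Repeated use of Fact~\ref{fact:K} gives a lower bound, and Lemma~\ref{lem:describe} gives an upper bound:
\[
m(\Delta''-c\log n)\ \le\ \K(e_1,\dots,e_m\mid A)\ \le\ t(\Delta'+c\log n)+m(\sigma+c\log n),
\]
where $c$ is an absolute constant. Since $\Delta'\ge\Delta''\ge2L/Q+k\ge2\sigma+4c\log n$, this yields $m\le4t\Delta'/\Delta''$, as required.

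We obtain a system $A$ of length at most $k$ whose entries lie in $P_\ell$. We pad it to length $k$ by repeating an entry. The second parameter of its probes is at least
\[
\frac{u_2}{4Qk}\ \ge\ \frac{n}{Q^2k^5}\ =\ k^{19}.
\]
The set $U$ lies in $V_0$, so Properties 1 and 2 hold. Every $h\in U$ satisfies $\K(h\mid A)\le\Delta/Q+O(\log n)\le2L/Q+2k$. Hence every $A'\in U^k$ satisfies $\K(A'\mid A)\le5k^{13}L/\sqrt n\le\Gamma/2$. If also $\K(A')\ge\K(A)$, then by Fact~\ref{fact:K},
\[
\K(A\mid A')\le\K(A'\mid A)+\K(A)-\K(A')+O(\log n)\le\Gamma .
\]
This is Property~3.
\end{proof}

\section{A Private Maximization Algorithm}\label{sec:max}

We now use the structure theorem to select a hypothesis privately.

\begin{thm}[Private maximization]\label{thm:max}
For every $\gamma>0$ there is $C_\gamma$ such that the following holds. Let $2\le|\cH|<\infty$ and $\Lambda=d+p+1/\alpha+\log(1/\beta\delta)$. There is an $(\eps,\delta)$-differentially private algorithm that, given any data set $S$ of size
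\[
N\ge\Lambda^{C_\gamma}(\log|\cH|)^{2/3+\gamma}/\eps ,
\]
outputs with probability at least $1-\beta$ a hypothesis $h\in\cH$ with $S(h)\ge\max_{g\in\cH}S(g)-\alpha$.
\end{thm}

The main step is a procedure that halves $\log|\cH|$.

\subsection{Halving the description length}\label{sec:halve}
We keep the notation and the assumptions of Section~\ref{sec:structure}, and we set
\[
b=k^{11},\qquad r=k^4,\qquad m=\lfloor n/k^{24}\rfloor,\qquad \rho=\lceil k^{37}L/n\rceil,\qquad \sigma=L/(16k).
\]

\paragraph{Tags and available sets:} A \emph{tag} consists of a \emph{bucket} in $[r]$, a \emph{role} in $\{0\}\cup[k]^2$, and a \emph{time} in $(0,1]$. Choose for each role $i$ a threshold $q_i\in[0,1]$ and a set $Z_i$, where $Z_0=\cX$ and every other $Z_i$ is either $\cX$ or of the form $g\setminus g'$ with $g,g'\in\cH$. These choices select a tagged record of role $i$ if it lies in $Z_i$ and its time is at most $q_i$. A subset $I$ of a tagged sample is \emph{available} if it is exactly the set selected by some such choices. Since selection is decided record by record,
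\begin{equation}\label{eq:avail}
I\subseteq S\text{ is available in }S\iff I\text{ or }I\cup\{x\}\text{ is available in }S\cup\{x\}.
\end{equation}

\paragraph{Decoding:} A \emph{hint} $y$ consists of a level $\ell$ and an interval $J_i\subseteq\{0,\frac1b,\dots,1\}$ for each role $i\in[k]^2$. Given $(I,y)$, each bucket tries to cast a vote. For each role $i$, let $T_i$ consist of the $b$ earliest records of $I$ with this bucket and this role. The bucket abstains if some role has fewer than $b$ records. Call $h\in P_\ell$ a \emph{candidate for position} $c\in[k]$ if:
\begin{enumerate}[label=(C\arabic*)]
\item $T_{(c,j)}(h)\in J_{(c,j)}$ for all $j\in[k]$;
\item $T_0(h)\ge\max_gT_0(g)-2\alpha$;
\item every $h'\in\cH$ with $T_0(h\sd h')\le k^{-4}/2$ has $\lev(h')\le\lev(h)+\sigma$.
\end{enumerate}
The bucket abstains if some position has no candidate. Otherwise it votes for the tuple that maximizes $\K$ among the tuples with a candidate in every position.

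Let $A(I,y)\in\cH^k$ be the tuple that is adjacent to the votes of the most buckets, and let $\mathrm{agr}(I,y)$ be the number of these buckets. All ties are broken in a fixed order. Define
\[
\mathrm{score}(I,y)=\min\{\mathrm{agr}(I,y),\ k^{18}-|I|\}.
\]
Adding one record to $I$ affects only one bucket, so it changes the score by at most $1$.

\begin{algorithm}[H]
\caption{$\Halve$}
\textbf{Input:} A sample $S$. \qquad\textbf{Output:} A subclass $\cH'\subseteq\cH$.
\begin{enumerate}[leftmargin=*]
\item Let $S_1=S$. For $t=1,\dots,m$:
\begin{enumerate}
\item Give each record of $S_t$ a fresh, independent, uniform tag.
\item Sample an available set $I_t\subseteq S_t$ and a hint $y_t$ with probability proportional to $e^{\mathrm{score}(I_t,y_t)/k}$.
\item Let $A_t=A(I_t,y_t)$ and $S_{t+1}=S_t\setminus I_t$.
\end{enumerate}
\item For $T\in\cX^b$, let $\mathrm{cost}(T)=\sum_{t}\min\{\rho,\ \text{graph distance from }A_t\text{ to }W_\sigma(T)^k\}$. Sample $T$ with probability proportional to $e^{-\mathrm{cost}(T)}$.
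\item Return the set $\cH'$ of first entries of the tuples within distance $\rho$ of $W_\sigma(T)^k$.
\end{enumerate}
\end{algorithm}

\begin{lem}[Accuracy]\label{lem:accuracy}
The output always satisfies $1\le|\cH'|\le2^{L/2}$. If $n\le|S|\le4n$, then except with probability $n^3e^{-k}$, all the sampled pairs $(I_t,y_t)$ have score at least $3r/4$, and $\max_{h\in\cH'}S(h)\ge\max_{h\in\cH}S(h)-3\alpha$.
\end{lem}
\begin{proof}
The set $W_\sigma(T)$ is nonempty. By Lemma~\ref{lem:levels} and \eqref{eq:range},
\[
\log|\cH'|\le k(\sigma+7B)+\Gamma\rho\le L/16+k^2+2k^{51}L^2/n^{3/2}\le L/2 .
\]

Let $\xi=k^{-5}$. Consider round $t$, and suppose that all earlier scores were at least $3r/4$. Then at most $mk^{18}\le n/k^6$ records have been removed. So $|S_t|\ge n/2$, and $S_t$ is a $\xi$-approximation of $S$. Before drawing the tags, apply Theorem~\ref{thm:structure} to $S_t$, and pad each probe to exactly $k$ pairs by repetition. Assign the $j$-th pair of $\cR_c$ to the role $i=(c,j)$, and call it $(R_i,w_i)$. Let $R_0=S_t$.

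Let $Z_i$ be a set that defines $R_i$, and let $q_i=2br(k^2+1)/|R_i|$. We have $q_i\le1$ because $|R_i|\ge k^{19}$. Let $I^*$ be the set selected by these choices. For each bucket and role, the number of selected records is binomial with mean $2b$, so it lies in $[b,4b]$ except with probability $2e^{-b/4}$. Given this event, $T_i$ is a uniformly random $b$-subset of $R_i$. By Fact~\ref{fact:approx}, it is a $\xi$-approximation of $R_i$ except with probability $e^{-k}$. Suppose that none of these bad events occurs, which fails with probability at most $2ne^{-k}$.

Let $y^*$ consist of the level $\ell$ and, for each $i=(c,j)$, the interval of values within $1/(2w_i)$ of $R_i(a_c)$. Note that $\xi\le1/(2w_i)$. In every bucket, $a_c$ satisfies (C1), and it satisfies (C2) and (C3) by Properties 1 and 2. Conversely, (C1) forces every candidate for position $c$ into $\cN(a_c,\cR_c)$. So every bucket votes for a tuple $A'\in U^k$ with $\K(A')\ge\K(A)$, and this tuple is adjacent to $A$ by Property~3. Since $|I^*|\le8k^{17}$, we get $\mathrm{score}(I^*,y^*)=r$.

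For each role there are at most $2(4n+1)^{2d+1}$ possible sets of selected records. Hence the number of pairs $(I,y)$ is $e^{O(k^2d\log n)}\le e^{k^3/8}$. By Fact~\ref{fact:em}, the sampled pair has score at least $r-k(k^3/8+k)\ge3r/4$, except with probability $e^{-k}$.

Now suppose that all these events hold in all rounds. Then each $A_t$ is adjacent to some vote $A_t'$ cast under $(I_t,y_t)$. Since $Z_0=\cX$ for every available set, a bucket that votes under $I_t$ uses the same sample $T_0$ as it does under $I^*$. This sample is a $2\xi$-approximation of $S$. By (C2), every entry $h$ of $A_t'$ satisfies $S(h)\ge\max_gS(g)-2\alpha-4\xi\ge\max_gS(g)-3\alpha$.

Fix a $\xi$-approximation $T^*\in\cX^b$ of $S$. If $h'$ lies in the same cell of $T^*$ as such an entry $h$, then $T_0(h\sd h')\le3\xi\le k^{-4}/2$. So (C3) gives $h\in W_\sigma(T^*)$. Therefore $\mathrm{cost}(T^*)\le m$. By Fact~\ref{fact:em}, except with probability $e^{-k}$ the sampled $T$ satisfies
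\[
\mathrm{cost}(T)\le m+b\ln|\cX|+k\le m+k^{12}L\le m(\rho-1).
\]
Then some $A_t$ is within distance $\rho-1$ of $W_\sigma(T)^k$, and the first entry of $A_t'$ belongs to $\cH'$. The total failure probability is at most $m(2n+1)e^{-k}+e^{-k}\le n^3e^{-k}$.
\end{proof}

We do not claim that $\Halve$ is itself differentially private. It satisfies a one-sided inequality with a large multiplier, and subsampling will do the rest.

\begin{lem}[One-sided privacy]\label{lem:privacy}
Let $S^+$ be obtained by adding a record $x$ to $S$, and suppose that $n\le|S^+|\le4n$. For every event $E$,
\[
\Pr[\Halve(S^+)\in E]\le k^2\Pr[\Halve(S)\in E]+2n^3e^{-k}.
\]
\end{lem}
\begin{proof}
Draw the tags of all records for all rounds in advance, use them in both runs, and condition on them. In the run on $S^+$, let $\tau\in[m]\cup\{\infty\}$ be the round in which $x$ is removed. Let $\pi=(I_t,y_t)_{t\le m}$ be the sequence of sampled pairs with $x$ deleted. The pair $(\pi,\tau)$ determines the outcome of Step~1. By \eqref{eq:avail}, $\pi$ is a possible outcome of Step~1 on $S$. Write $\mathbb P^+(\pi,\tau)$ and $\mathbb P(\pi)$ for the probabilities of these outcomes, and $S_t$ for the records of $S$ that remain at round $t$ under $\pi$.

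\emph{One round.} Consider a round $t$ in which $x$ is still present. For $I$ available in $S_t$, let $\mu(I,y)=e^{\mathrm{score}(I,y)/k}$. Let $\mu^0(I,y)$ and $\mu^1(I,y)$ be the weights of $(I,y)$ and $(I\cup\{x\},y)$ in the run on $S_t\cup\{x\}$, where a set that is not available has weight zero. By \eqref{eq:avail} and the sensitivity of the score,
\[
\mu^0\le\mu,\qquad \mu^1\le e^{1/k}\mu,\qquad \mu\le\mu^0+e^{1/k}\mu^1 .
\]
Let $\Sigma,\Sigma^0,\Sigma^1$ be the corresponding totals. The probability of removing $x$ in this round is $\theta_t=\Sigma^1/(\Sigma^0+\Sigma^1)$, and
\[
\Sigma/(\Sigma^0+\Sigma^1)\le1+(e^{1/k}-1)\theta_t\le e^{2\theta_t/k}.
\]
After round $\tau$ the two runs have the same transition probabilities. Multiplying over the rounds gives
\begin{equation}\label{eq:ratio}
\mathbb P^+(\pi,\tau)\le\exp\Big(\frac3k+\frac2k\sum_{t<\tau}\theta_t\Big)\,\mathbb P(\pi).
\end{equation}

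\emph{Typical runs.} Call round $t$ \emph{exposed} if $I_t\cup\{x\}$ is available in $S_t\cup\{x\}$. This depends only on $\pi$ and the tags. Call the run on $S^+$ \emph{typical} if (i) $\sum_{t<\tau}\theta_t\le k$, (ii) fewer than $3k$ rounds before $\tau$ are exposed, and (iii) all sampled scores are at least $3r/4$.

The process $\mathbf 1[\tau>t]\exp(\sum_{t'\le t}\theta_{t'})$ is a supermartingale, since $(1-\theta)e^\theta\le1$. By the maximal inequality, (i) fails with probability at most $e^{-k}$. Next, condition on the past and on $(I_t,y_t)$ in an exposed round in which $x$ is present. Then $x$ is removed with probability $\mu^1/(\mu^0+\mu^1)\ge1/3$. So (ii) fails with probability at most $(2/3)^{3k}\le e^{-k}$. By Lemma~\ref{lem:accuracy}, (iii) fails with probability at most $n^3e^{-k}$ on average over the tags.

For a given $\pi$, condition (ii) leaves at most $3k+1$ values of $\tau$, namely the first $3k$ exposed rounds and $\infty$. For each typical $(\pi,\tau)$, \eqref{eq:ratio} gives $\mathbb P^+(\pi,\tau)\le e^3\,\mathbb P(\pi)$.

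\emph{The output.} The tuples $A_t$ produced by a typical $(\pi,\tau)$ and by $\pi$ coincide for $t\ne\tau$. In round $\tau$, each of the two tuples is adjacent to the votes of at least $3r/4-2$ of the buckets that do not contain $x$, and these votes are the same in both runs. So the two tuples have a common neighbor, and every cost changes by at most $2$. By Fact~\ref{fact:em}, the conditional probability of $E$ changes by a factor of at most $e^4$.

Altogether, the probability that the run on $S^+$ is typical and ends in $E$ is at most $(3k+1)e^7\le k^2$ times the probability that the run on $S$ ends in $E$. Averaging over the tags completes the proof.
\end{proof}

\subsection{Completing the algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Let $L_0$ be the least power of two with $L_0\ge\max\{2,\log|\cH|\}$, and let $J=1+\log L_0$. Put $\alpha'=\alpha/(5J)$, $\eps'=\eps/J$ and $\Lambda'=5J\Lambda$. Define $k$ by \eqref{eq:k}, with $\Lambda'$ in place of $\Lambda$. Then
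\[
\log k=O\big((\log n)^{7/8}(\log(\Lambda'\log n))^{1/8}\big).
\]
By the weighted AM--GM inequality, $k\le n^{\gamma'}(\Lambda'\log n)^{O_{\gamma'}(1)}$ for every $\gamma'>0$. Hence we can choose $n$ such that $n\ge k^{104}$ and $L_0\le n^{3/2}/k^{52}$, while $4Jnk^2\le\Lambda^{C_\gamma}(\log|\cH|)^{2/3+\gamma}$. In particular, $N\ge4nk^2/\eps'$.

The algorithm starts with $L=L_0$. As long as $L\ge n$, it keeps each record independently with probability $q=2n/N$, runs $\Halve$ with accuracy $\alpha'$ on the kept records, replaces $\cH$ by the output, and replaces $L$ by $L/2$. Passing to a subclass does not increase $d$ or $p$, so the assumptions of Section~\ref{sec:structure} hold in every call. Once $L<n$, it selects from the remaining class by the $\eps'$-private exponential mechanism. There are at most $J$ steps in total.

\emph{Privacy.} Consider one call to $\Halve$, and two data sets that differ by replacing $x$ with $x'$. Let $p_x$ and $p_{x'}$ be the probabilities of an event on these data sets, and let $p_0$ be its probability given that the differing record is not kept. Except with probability $e^{-k}$, the number of other kept records lies in $[n,4n-1]$. By Lemma~\ref{lem:privacy},
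\[
p_x\le(1-q)p_0+qk^2p_0+3n^3e^{-k},\qquad p_{x'}\ge(1-q)p_0 .
\]
Thus $p_x\le(1+2qk^2)p_{x'}+3n^3e^{-k}$, and $2qk^2\le\eps'$. Since $k\ge C_0\Lambda'\log n$, we have $3Jn^3e^{-k}\le\min\{\beta,\delta\}$. Basic composition gives $(\eps,\delta)$-differential privacy.

\emph{Accuracy.} In each call, except with probability $2e^{-k}$, the kept records number between $n$ and $4n$ and form an $\alpha'$-approximation of $S$. By Lemma~\ref{lem:accuracy}, the call then lowers $\max_hS(h)$ by at most $5\alpha'$, except with probability $n^3e^{-k}$. The final step loses at most $2(n+k)/(\eps'N)\le\alpha'$, except with probability $e^{-k}$. So with probability at least $1-\beta$, the total loss is at most $5J\alpha'=\alpha$.
\end{proof}

\begin{cor}[Private learning]\label{cor:learn}
Every class with $2\le|\cH|<\infty$ has an $(\eps,\delta)$-differentially private proper agnostic learner, with excess error $\alpha$ and failure probability $\beta$, that uses $\Lambda^{C_\gamma}(\log|\cH|)^{2/3+\gamma}/\eps$ samples.
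\end{cor}
\begin{proof}
The class of functions $(x,y)\mapsto\mathbf 1[h(x)=y]$ has VC-dimension at most $d$ and dual VC-dimension $O(p)$. Apply Theorem~\ref{thm:max} and uniform convergence to it.
\end{proof}

\section{A Query-Release Algorithm without Public Data}\label{sec:release}

Our release algorithm is a multi-scale version of PMW. Let $L_\cX=1+\ln|\cX|$, which is $O(p\log|\cH|)$. Let $J=1+\lceil\log\log|\cH|\rceil$, $\alpha'=\alpha/(4J)$ and $s_j=2^{j+3}/\alpha'$.

Given a distribution $\nu$ on $\cX$, let $\cH_j$, for $0\le j<J$, be the cover of Fact~\ref{fact:packing} with $s=s_j$. Let $\pi_j(h)$ be a member of $\cH_j$ nearest to $h$ under $\nu$. Put $\cH_J=\cH$. Since $s_J\ge\log|\cH|$, we have $\log|\cH_j|=O(ds_j)$ for all $j\le J$. Let $\cE_*$ consist of the members of $\cH_0$ and their complements, and for $0\le j<J$ let
\[
\cE_j=\{h\sd\pi_j(h):h\in\cH_{j+1}\}.
\]
Every $E\in\cE_j$ has $\nu(E)\le e^{-s_j}$. Define the \emph{violations} and their \emph{prices} by
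\[
v_*=\max_{E\in\cE_*}\big(S(E)-\nu(E)\big),\quad g_*=\alpha^2/32;\qquad\qquad v_j=\max_{E\in\cE_j}S(E),\quad g_j=2^j .
\]
Finally, let $\eps_0=\eps/\big(6\sqrt{L_\cX\ln(2/\delta)}\big)$.

\begin{algorithm}[H]
\caption{Multi-scale Private Multiplicative Weights}\label{alg:release}
\textbf{Input:} A data set $S$. \qquad\textbf{Output:} A distribution $\nu$ on $\cX$.

\smallskip
Let $\nu$ be uniform, and repeat:
\begin{enumerate}[leftmargin=*]
\item Compute estimates $\hat v_*,\hat v_0,\dots,\hat v_{J-1}$ by the Laplace mechanism, with total privacy parameter $\eps_0\sqrt{g_*}$.
\item Choose an index $i$ such that either $i=*$ and $\hat v_*>3\alpha/8$, or $i\ne*$ and $\hat v_i>3\alpha'/4$. Return $\nu$ if there is no such index, or if paying $g_i$ would bring the total price paid above $L_\cX$. Otherwise pay $g_i$.
\item If $i=*$, select $E\in\cE_*$ by the exponential mechanism with score $S(E)-\nu(E)$, and let $\lambda=\alpha/2$. Otherwise select $E\in\cE_i$ by Theorem~\ref{thm:max} with accuracy $\alpha'/4$, and let $\lambda=s_i$. In both cases use privacy parameter $\eps_0\sqrt{g_i}$.
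\item Multiply $\nu$ by $e^\lambda$ on $E$, and renormalize.
\end{enumerate}
\end{algorithm}

\begin{thm}[Private query release]\label{thm:release}
For every $\gamma>0$ there is $C_\gamma$ such that the following holds. Let $2\le|\cH|<\infty$ and $\Lambda=d+p+1/\alpha+\log(1/\beta\delta)$. There is an $(\eps,\delta)$-differentially private algorithm that, given
\[
N\ge\Lambda^{C_\gamma}(\log|\cH|)^{2/3+\gamma}/\eps
\]
samples from any distribution $\bD$, outputs with probability at least $1-\beta$ a distribution $\nu$ with $|\nu(h)-\bD(h)|\le\alpha$ for all $h\in\cH$.
\end{thm}

\paragraph{Remark:} Some polynomial dependence on $p$ is necessary in any bound of this form. Decision stumps on $\{0,1\}^p$ have $\log|\cH|=\log p$, and releasing them requires $\tilde\Omega(\sqrt p)$ samples \cite{BUV14,BCMNUW20}.

\begin{proof}[Proof of Theorem~\ref{thm:release}]
By uniform convergence, it suffices to show that Algorithm~\ref{alg:release} is private and approximates the data set $S$. It runs for at most $M=1+L_\cX/g_*$ rounds. Each call to Theorem~\ref{thm:max} is given additive privacy parameter $\delta/(2M)$. Each estimation step and each selection step is allowed failure probability $\beta/(2M)$.

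\emph{Privacy.} The squares of the privacy parameters sum to at most $\eps_0^2(2L_\cX+g_*)\le3\eps_0^2L_\cX$. So Fact~\ref{fact:comp} gives $(\eps,\delta)$-differential privacy.

\emph{Sample size.} We need the estimates to be within $\alpha'/4$, and the exponential mechanism to be within $\alpha/8$ of optimal. Both hold once $N\ge(\Lambda J)^{O(1)}/\eps_0$. A selection from $\cE_j$ occurs only if $2^j\le L_\cX$. This class has VC-dimension $O(d)$, dual VC-dimension $O(p)$, and $\log|\cE_j|=O(d2^j/\alpha')$. So Theorem~\ref{thm:max}, with $\gamma/2$ in place of $\gamma$, applies once $N$ is at least
\[
(\Lambda J)^{O_\gamma(1)}\cdot\frac{(2^j)^{2/3+\gamma/2}}{\eps_0\,2^{j/2}}\ \le\ (\Lambda J)^{O_\gamma(1)}\cdot\frac{L_\cX^{2/3+\gamma/2}}{\eps}.
\]
The assumed bound on $N$ covers these requirements. From now on, suppose that all steps succeed.

\emph{Progress.} The relative entropy $\mathrm{KL}(S\,\|\,\nu)$ is nonnegative, and initially it is at most $\ln|\cX|$. An update lowers it by
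\[
\lambda S(E)-\ln\big(1+(e^\lambda-1)\nu(E)\big).
\]
If $i=*$, then $v_*\ge\alpha/4$, so $S(E)-\nu(E)\ge\alpha/8$. By Hoeffding's lemma, the decrease is at least $\lambda\alpha/8-\lambda^2/8=g_*$. If $i\ne*$, then $v_i\ge\alpha'/2$, so $S(E)\ge\alpha'/4$. The decrease is then at least $s_i\alpha'/4-\ln2\ge g_i$. Thus, whenever an index $i$ is chosen, there is an update that lowers the relative entropy by at least $g_i$, and every update that is performed does so. Hence the price limit is never the reason for stopping.

\emph{Accuracy.} When the algorithm stops, we therefore have $v_*\le\alpha/2$ and $v_j\le\alpha'$ for all $j$. Given $h\in\cH$, let $h_J=h$ and $h_j=\pi_j(h_{j+1})$. Then
\[
|S(h)-\nu(h)|\le|S(h_0)-\nu(h_0)|+\sum_{j<J}\big(S(h_{j+1}\sd h_j)+\nu(h_{j+1}\sd h_j)\big)\le\frac\alpha2+J\alpha'+\sum_je^{-s_j}\le\alpha .\qedhere
\]
\end{proof}

We close by returning to the setting of \cite{BCMNUW20}, now with public data that need not come from $\bD$.

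\begin{cor}[Shifted public data]\label{cor:shift}
Let $\cH$ be a possibly infinite class, subject to the usual measurability conditions. Let $\Delta\ge1$ be known, and suppose that the public samples come from a distribution $\bD'$ with $\bD(E)\le e^\Delta\,\bD'(E)$ for all events $E$. Then all queries in $\cH$ can be answered to within $\alpha$ under $\bD$, with probability $1-\beta$, from $\Lambda^{O(1)}\Delta e^\Delta$ public samples and $\Lambda^{C_\gamma}\Delta^{2/3+\gamma}/\eps$ private samples. The algorithm is $(\eps,\delta)$-differentially private with respect to the private samples.
\end{cor}
\begin{proof}
Let $\xi=\alpha e^{-\Delta}/2$, and take $m=O((d\log(1/\xi)+\log(2/\beta))/\xi)$ public samples. By the $\eps$-net theorem, with probability $1-\beta/2$, any two hypotheses that agree on these samples differ on a set of $\bD'$-measure at most $\xi$. That set has $\bD$-measure at most $\alpha/2$. As in \cite{ABM19,BCMNUW20}, keep one hypothesis from each cell of the public sample. The resulting class $\widetilde\cH$ has $\log|\widetilde\cH|\le d\log(m+1)\le\Lambda^{O(1)}\Delta$. Release $\widetilde\cH$ to within $\alpha/2$ by Theorem~\ref{thm:release}, and answer each query by the representative of its cell.
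\end{proof}

\end{document}
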